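# The Price of Steady Improvement for Index Policies in Batched Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy-agnostic theory of batch learning assumes that the average regret $R_n/n$ of a policy decreases with $n$. We determine what this assumption costs a deterministic index policy in Bernoulli bandits. On almost every instance, the expected regret $r_t$ of round $t$ is infinitely often at least $1/\sqrt{tR_t}$, up to logarithmic factors. We construct index policies that attain this trade-off for every regret exponent up to $1/3$. Hence, up to logarithms, an eventually decreasing average regret costs regret $n^{1/3}$, and the best possible last-iterate rate is $t^{-2/3}$. Randomized policies achieve $\log n$ and $1/t$. For UCB with two arms and batch size $b$, we show that the peaks of $r_t$ have order exactly $b\,t^{-1/2}(\log t)^{-3/2}$ on almost every instance.

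## I. Introduction

In batch learning, a bandit policy receives its rewards in groups of size $b$. Provodin, Gajane, Pechenizkiy and Kaptein [1] compare a policy with its batch specification under assumptions saying that the policy gets better with time. One assumption, called sublinearity there, asks that $R_n/n$ decrease. Another asks for a decreasing envelope on the probability of a suboptimal action. For UCB they propose an envelope of order $(\log t)/t$, obtained by reading the expected fraction of suboptimal plays as a probability.

This raises a question: *can a policy like UCB improve steadily, and how much regret must it accept in order to do so?*

One might expect the randomness of the rewards to spread exploration evenly over time. With binary rewards it does not. An arm that has been played about $Q$ times is in one of about $Q^{3/2}$ likely states. At time $t$ the best mean is known to accuracy $t^{-1/2}$. An index policy therefore leaves each state within a window of about $\sqrt t$ rounds, whose position is fixed by the instance. So $Q$ exploratory plays must fit into about $Q^{3/2}\sqrt t$ predetermined rounds, and these cover the horizon only when $Q\gtrsim t^{1/3}$.

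We prove that this picture is accurate. Our contributions are the following:

1. we find the exact order of the peaks of the per-round regret of two-armed UCB, and show that batching multiplies it by $b$ (Section III-A);
2. we prove a trade-off between cumulative and per-round regret for all regular index policies (Section III-B);
3. we construct deterministic index policies that match the trade-off on every instance (Section III-C);
4. we show that, with two arms, a polynomial obstruction holds for all deterministic count-based policies that are monotone in the rewards (Section IV-B).

### A. Related work

The closest work is by Boone [4], who separates index policies from randomized ones through their *sliding regret*. He shows that UCB infinitely often plays a suboptimal arm in long runs. That is a statement about individual trajectories. It does not say whether the runs occur at the same times on different trajectories, which is what determines $r_t$. Liu et al. [5] show that optimistic algorithms miss a near-optimal last-iterate guarantee that must hold with high probability at all times simultaneously. Their lower bound uses deterministic rewards. Precise results on the cumulative regret of UCB appear in [6], [7]. To our knowledge, neither the order of the expected per-round regret of UCB nor the trade-off proved here has appeared before.

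On the randomized side, Zhan, Han and Zhang [3] prove $r_t=\Theta(1/t)$ for Tsallis-INF. The trade-off of Bubeck, Munos and Stoltz [8] concerns a separate recommendation and is exponential in the cumulative regret. Monotone learning curves have been studied in supervised learning [9]. For cumulative regret the cost of delay is additive [10], [11], in contrast with the factor $b$ in Theorem 3.1.

Our construction borrows the truncated logarithm from MOSS [12], and the use of a general exploration function from inflated-sample-mean policies [13]. Its offsets are chosen by the probabilistic method.

## II. Problem formulation

### A. Rewards and regret

There are $K\ge2$ Bernoulli arms. An *instance* is a vector of means $\mu\in(0,1)^K$ with a unique largest entry. "Almost every" refers to Lebesgue measure. In proofs we label the best arm 1 and put $\Delta_a=\mu_1-\mu_a$ and $\Delta=\min_{a\ne1}\Delta_a$.

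Each arm has its own i.i.d. reward sequence. Let $S_{a,s}$ be the sum of the first $s$ rewards of arm $a$, and let $\hat\mu_{a,s}=S_{a,s}/s$. Let $A_t$ be the arm played in round $t$. The *count* $N_a(t)$ is the number of plays of $a$ before round $t$, and the *state* of $a$ is $(N_a(t),S_{a,N_a(t)})$. Define
$$r_t=\mathbb E[\Delta_{A_t}],\qquad R_n=\sum_{t\le n}r_t .$$

An *index policy* is given by a deterministic function $U(t,s,k)\in\mathbb R\cup\{\infty\}$, defined for $0\le k\le s<t$. It chooses an arm whose state has the largest index, breaking ties by any rule. UCB [2] has
$$U(t,s,k)=k/s+\sqrt{2\log t/s},\qquad U(t,0,0)=\infty .$$

### B. Batch specification

Following [1], the batch specification $\pi^b$ of a policy $\pi$ consults $\pi$ only at the *grid rounds* $1,b+1,2b+1,\dots$. It plays the chosen arm for the whole batch. Thus $\pi^1=\pi$, all counts at grid rounds are multiples of $b$, and $r_t$ is constant within a batch. Throughout, $b$ is fixed while $t\to\infty$.

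### C. Preliminaries

A policy *improves steadily* on an instance if $R_n/n$ is strictly decreasing for all large $n$. Equivalently,
$$r_t<R_t/t\quad\text{for all large }t. \tag{1}$$
This weakens the sublinearity assumption of [1], which concerns all $n$. Our general lower bound uses two assumptions, whose scope is discussed in Section IV.

**Assumption 2.1 (Learning).** The policy $\pi^b$ has $R_n=o(n)$ on every instance.

**Assumption 2.2 (Regular index).** (i) $U(t,s,k)$ is nondecreasing in $t$. (ii) There is $C_0$ such that, for all large $t$, $|U(t,s,k)-k/s|\le C_0(\log t)/\sqrt t$ whenever $s\ge t-\sqrt t$.

**Lemma 2.3.** *Under Assumption 2.1, every arm is almost surely played infinitely often.*

*Proof.* Suppose that with positive probability arm $a$ is played at most $m$ times. This event depends on the rewards of $a$ only through the first $m$. It therefore keeps positive probability when $\mu_a$ is replaced by a number in $(\max_c\mu_c,1)$. On the new instance the regret is linear. ∎

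Besides Hoeffding's inequality and Kolmogorov's maximal inequality, we use three standard facts.

- **(F1)** Every point probability of $\mathrm{Bin}(n,p)$ is $O(1/\sqrt{np(1-p)})$.
- **(F2)** Consider a sum of independent $[0,M]$-valued variables with total mean at most $m$. By Bernstein's inequality, it exceeds $1.01m+51Mx$ with probability at most $e^{-x}$.
- **(F3)** For a random walk $W$ with i.i.d. integrable steps and $W_0=0$,
$$\mathbb E\big(\min_{1\le j\le J}W_j\big)_+=\mathbb E(W_J)_+/J .$$

Fact (F3) follows from Kac's identity $\mathbb E\max_{0\le j\le J}W_j=\sum_{j=1}^J\mathbb E(W_j)_+/j$ [14], by taking differences in $J$ and reversing time.

## III. Per-round regret of index policies

### A. UCB with 2 arms

We begin with the case in which the effect can be measured up to constants.

**Theorem 3.1.** *Let $K=2$ and let $\pi$ be UCB. For almost every instance there are constants $0<c<C<\infty$ such that, for every $b\ge1$, the policy $\pi^b$ satisfies*
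$$c\,b\ \le\ \limsup_{t\to\infty}\ \sqrt t\,(\log t)^{3/2}\,r_t\ \le\ C\,b .$$
*The lower bound holds on every instance.*

*Proof.* Constants $c,C$ depend on the instance but not on $b$. The meaning of "large" may depend on $b$. If arm 2 has count $s$ at grid round $v$, the index of arm 1 is
$$V(v,s)=\hat\mu_{1,v-1-s}+\sqrt{2\log v/(v-1-s)} .$$
Steps 1 and 2 prove the lower bound, and Steps 3 and 4 the upper bound.

**Step 1 (A likely record state).** Put $\Lambda_q=(q\mu_1-S_{2,q})_+^2/(2q)$ and $\Lambda_0=0$. Then $\Lambda_{q+1}\le\Lambda_q+1$, and for $q\ge1$,
$$U(v,q,S_{2,q})-\mu_1\ \ge\ \sqrt{2/q}\,\big(\sqrt{\log v}-\sqrt{\Lambda_q}\big), \tag{2}$$
with equality if $\Lambda_q>0$.

Let $Q$ be a large multiple of $2b$. With probability at least $3/4$, $|S_{2,q}-q\mu_2|\le\sqrt Q$ for all $q\le Q$. On that event $\Lambda_q=q\Delta^2/2+O(\sqrt Q)$ uniformly in $q\le Q$.

Consider the running maximum of $\Lambda_q$ over multiples of $b$. Between $Q/2$ and $Q$ it rises by at least $Q\Delta^2/5$, in $Q/(2b)$ steps of size at most $b$. Steps smaller than $\eta=\Delta^2/5$ contribute at most $Q\Delta^2/10$. So at least $Q\Delta^2/(10b)$ steps have size at least $\eta$.

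These steps end in states $(s,k)$ with $Q/2<s\le Q$, $b\mid s$ and $|k-s\mu_2|\le\sqrt Q$. There are at most $3Q^{3/2}/(2b)$ such states. Hence for one of them, $x=(s,k)$, the event
$$E=\{S_{2,s}=k,\ \text{and }\Lambda_q\le\Lambda-\eta\text{ for all multiples }q<s\text{ of }b\}$$
has probability at least $c/\sqrt Q$. Here $\Lambda=(s\mu_1-k)^2/(2s)\asymp Q$.

**Step 2 (When that state is left).** Put $T=e^\Lambda$ and
$$D(v)=U(v,x)-\mu_1-\sqrt{2\log v/(v-1-s)} .$$
We have $U(T,x)=\mu_1$, and $D'\ge c/(TQ)$ on $[T,2T]$. Thus $D$ has a zero $T'=T+O(\sqrt T\,Q^{3/2})$. Take $h=C\sqrt T\,Q$ so large that $D<-4/\sqrt T$ on $[T,T'-h]$ and $D>4/\sqrt T$ on $[T'+h,2T]$.

Let $F$ be the event that

- $|\hat\mu_{1,n}-\mu_1|\le4/\sqrt T$ for $T/2\le n\le2T$, and
- $V(v,s)\ge\mu_1$ for all $v>s$.

The first condition fails with probability at most $1/8$, and the second with probability at most $\sum_{v>s}v^{-4}$. So $\mathbb P(F)\ge1/2$. Also, $F$ is independent of $E$.

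Work on $E\cap F$. Arm 2 is not chosen in state $x$ before round $T$, since its index is then below $\mu_1$. By the bound on $D$, it is not chosen in state $x$ during $[T,T'-h]$ either.

At grid rounds in $[T'+h,T'+2h]$, arm 2 is chosen whenever its count $q$ is at most $s$. For $q=s$ this follows from the bound on $D$. For $q<s$ its index is at least $\mu_1+c/Q$ by (2), while that of arm 1 is $\mu_1+O(\sqrt{Q/T})$.

Since $h>s+2b$, the whole batch played from state $x$ lies in $[T'-h,T'+3h]$. Some round $t\sim T$ of this interval therefore has
$$\mathbb P(A_t=2)\ \ge\ \frac{b\,\mathbb P(E\cap F)}{5h}\ \ge\ \frac{c\,b}{\sqrt t\,(\log t)^{3/2}} .$$
Letting $Q\to\infty$ proves the lower bound.

**Step 3 (At most one state is critical).** Let $t$ be a large grid round, $L=\log t$ and $\delta=L/\sqrt t$. Let $G$ be the event that $|\hat\mu_{a,s}-\mu_a|\le\sqrt{L/s}$ for both arms and all $s\le t$. Then $\mathbb P(G^c)\le4/t$.

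On $G$, at grid rounds in $[\sqrt t,t]$ arm 1 has index at least $\mu_1$. At those rounds arm 2 is therefore chosen only with count at most $C_1L$, where $C_1=9/\Delta^2$. It follows that $N_2(t)\le\sqrt t+b$. Consequently the index of arm 1 is within $\delta/2$ of $\mu_1$ at all grid rounds in $[t/2,t]$.

Call $(s,k)$ *critical* if $1\le s\le C_1L$ and $|U(t,s,k)-\mu_1|\le\delta$. Such a state satisfies
$$\big|\sqrt s\,(\mu_1-k/s)-\sqrt{2L}\big|\le\sqrt s\,\delta. \tag{3}$$

For $s'<s$, the function $y\mapsto\sqrt s(y-k/s)-\sqrt{s'}(y-k'/s')$ has slope at least $1/(2\sqrt s)$. Its absolute value is below $s^{-6}$ on a set of measure at most $4s^{-11/2}$. For each $s$ there are $O(s^3)$ such functions. By Borel–Cantelli, for almost every $\mu_1$ all of them have absolute value at least $cs^{-6}$ at $y=\mu_1$.

Fix such a $\mu_1$. For large $t$, (3) forces any two critical states to have the same $s$. They then have the same $k$, because $2\delta<1/s$.

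**Step 4 (The probability of a play).** Suppose $G$ holds and $A_t=2$. The current run of plays of arm 2 began at a grid round $v=t-q$ with $0\le q\le C_1L$.

Over $[t-2L^4,t]$ the index of a fixed state changes by less than $\delta/2$. Comparing indices at the first round of a run and at the preceding grid round shows that every run beginning in $[t-L^4,t]$ begins in a critical state. So the critical state $x=(s,k)$ exists, and only one run begins in that interval. Runs this late have length at most $C_1L+b$. Hence arm 1 was chosen, with arm 2 in state $x$, at the rounds $v-jb$ for $1\le j\le J:=\lceil L^2\rceil$.

The following three independent events therefore occur:

- $E_1$: $S_{2,s}=k$;
- $E_2(q)$: $U(t,s+q,\,k+S_{2,s+q}-S_{2,s})\ge\mu_1-\delta$;
- $E_3(q)$: $V(v,s)\le U(v,x)$, and $V(v-jb,s)\ge U(v-jb,x)$ for $1\le j\le J$.

Criticality gives $s\ge2L$, so $\mathbb P(E_1)\le C/\sqrt L$ by (F1). If $\sqrt{2L/s}\ge3\Delta/2$, then $k/s\le\mu_2-\Delta/2+\delta$, and in fact $\mathbb P(E_1)\le e^{-cL}$. Otherwise $E_2(q)$ requires the $q$ new rewards to sum to at least
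$$q\mu_1-\tfrac q2\sqrt{2L/s}-(2s+q)\delta\ \ge\ q(\mu_2+\Delta/4)-1,$$
which has probability at most $Ce^{-cq}$. In both cases
$$\mathbb P(E_1)\sum_{q\le C_1L}\mathbb P(E_2(q))\le C/\sqrt L. \tag{4}$$

To bound $E_3(q)$, put
$$g(w)=(w-1-s)\,U(w,x)-\sqrt{2(w-1-s)\log w}.$$
Then $V(w,s)-U(w,x)$ has the sign of $S_{1,w-1-s}-g(w)$. Since $x$ is critical and $s\ge2L$, we have $g'\le\mu_1+1/L$ on $[t-L^4,t]$. With $n=v-1-s$, define
$$W_j=jb(\mu_1+1/L)-(S_{1,n}-S_{1,n-jb}),\qquad M_J=\min_{1\le j\le J}W_j .$$
Then $E_3(q)$ implies $0\le g(v)-S_{1,n}\le M_J$. Condition on the last $Jb$ of these $n$ rewards and apply (F1) to the rest. This gives
$$\mathbb P(E_3(q))\le Ct^{-1/2}\big(\mathbb E(M_J)_++\mathbb P(M_J\ge0)\big).$$

By (F3), $\mathbb E(M_J)_+\le b/L+\sqrt{b/J}\le2b/L$, and the same bound holds for $M_{J+1}$. Conditioning on the first step gives
$$\mathbb E(M_{J+1})_+\ge\mathbb E(W_1)_+\,\mathbb P(M_J\ge0).$$
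By Jensen's inequality, $\mathbb E(W_1)_+\ge\mu_1(1-\mu_1)$. Hence $\mathbb P(E_3(q))\le Cb/(L\sqrt t)$. Together with (4),
$$\mathbb P(A_t=2)\le\frac4t+\frac{Cb}{\sqrt t\,L^{3/2}} .\qquad∎$$

### B. Index policies with finitely many arms

More exploration produces more states and hence lower peaks. The next theorem limits the gain.

**Theorem 3.2.** *Let $K\ge2$ and $b\ge1$, and let $\pi$ be an index policy for which Assumptions 2.1 and 2.2 hold. For almost every instance there is $c>0$ such that $\pi^b$ satisfies*
$$r_t\ \ge\ \frac{c}{\sqrt{t\,R_t}\,(\log t)^{7}}\qquad\text{for infinitely many }t .$$

*Proof.* By Fubini's theorem it suffices to fix $\mu_2,\dots,\mu_K$ and treat almost every $\mu_1>\max_{a\ne1}\mu_a$. For integers $i,j\ge0$ write
$$Q=2^i,\quad T=2^j,\quad I_j=\{T,\dots,2T-1\},\quad h=\lfloor\sqrt T/2\rfloor,\quad \delta=C_1j/\sqrt T,$$
where $C_1$ is a large constant depending only on $C_0$.

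**Step 1 (A small deterministic set of rounds).** Let $j$ be large and $i\le j/3$. Let $\mathcal X$ be the set of states $(s,k)$ with $s\le Q$ and $|k-s\mu_a|\le\sqrt{Qj}$ for some $a\ne1$. Then $|\mathcal X|\le CQ^{3/2}j^{1/2}$. Let $\bar U$ be $U$ clipped to $[0,1]$, and define
$$B_{ij}(y)=\{t\in I_j:\ \bar U(t-h,x)-\delta\le y\le\bar U(t,x)+\delta\ \text{ for some }x\in\mathcal X\}.$$
For each $x$, the differences $\bar U(t,x)-\bar U(t-h,x)$ are nonnegative, and their sum over $I_j$ telescopes to at most $h$. Therefore
$$\int_0^1|B_{ij}(y)|\,dy\le|\mathcal X|\,(h+2\delta T)\le Cj^{3/2}Q^{3/2}\sqrt T .$$
By Markov's inequality, the bound
$$|B_{ij}(\mu_1)|\le j^4Q^{3/2}\sqrt T \tag{5}$$
fails on a set of $\mu_1$ of measure at most $Cj^{-5/2}$. These measures are summable over $j$ and $i\le j/3$. So for almost every $\mu_1$, (5) holds for all large $j$ and all $i\le j/3$. Fix such a $\mu_1$.

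For $i>j/3$ set $B_{ij}(\mu_1)=I_j$. This set also satisfies (5).

**Step 2 (Exploration stays in this set).** Call a round *early* if it is among the first $Q$ rounds in which a suboptimal arm is played. We claim that, for large $j$, all early rounds in $I_j$ belong to $B_{ij}(\mu_1)$ with probability at least $1-C/T$. Only $i\le j/3$ needs proof.

By Hoeffding's inequality, with probability at least $1-C/T$ we have both
$$|S_{a,s}-s\mu_a|\le\sqrt{Qj}\quad(a\ne1,\ s\le Q),\qquad |\hat\mu_{1,n}-\mu_1|\le2\sqrt{j/T}\quad(T/4\le n\le2T).$$
Assume these bounds, and let $t\in I_j$ be early. Let $v$ be the first round of the run of suboptimal plays containing $t$. Then $v$ is a grid round, arm 1 was chosen at $v-b$, and $v-b\ge t-Q-b\ge t-h$.

The arm $A_v$ has the same state $x\in\mathcal X$ at rounds $v-b$ and $v$. Before either round there have been at most $Q$ suboptimal plays. So at both rounds the index of arm 1 is within $\delta$ of $\mu_1$, by Assumption 2.2(ii). Assumption 2.2(i) now gives
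$$U(t-h,x)\le U(v-b,x)\le\mu_1+\delta,\qquad U(t,x)\ge U(v,x)\ge\mu_1-\delta .$$
Clipping preserves both inequalities, and the claim follows.

**Step 3 (A round with large regret).** Fix a large $i$, and let $p_t$ be the probability that round $t$ is early. By Lemma 2.3, $\sum_tp_t=Q$. Hence for some $j$,
$$M:=\sum_{t\in I_j}p_t\ \ge\ \frac{Q}{2(j+1)^2}.$$
Since $M\le2^j$, this $j$ tends to infinity with $i$. By Step 2, the rounds outside $B_{ij}(\mu_1)$ contribute at most $CQ/T\le M/4$ to $M$.

Let $t^*$ be the first round of $I_j$ at which the partial sum of the $p_t$ reaches $M/2$. The rounds $t\ge t^*$ in $B_{ij}(\mu_1)$ contribute at least $M/4$. By (5), one of them satisfies
$$r_t\ge\Delta p_t\ge\frac{c}{j^6\sqrt{QT}},\qquad R_t\ge\frac{\Delta M}2\ge\frac{cQ}{j^2}.$$
Thus $r_t\sqrt{tR_t}\ge cj^{-7}$. Letting $i\to\infty$ finishes the proof. ∎

**Corollary 3.3.** *In the setting of Theorem 3.2, the following hold on almost every instance.*

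1. *If $R_n=O(n^\alpha)$, then $r_t\ge c\,t^{-(1+\alpha)/2}(\log t)^{-7}$ infinitely often.*
2. *Whatever the regret, $r_t\ge t^{-2/3}(\log t)^{-5}$ infinitely often.*
3. *If $\pi^b$ improves steadily, then $R_n\ge n^{1/3}(\log n)^{-5}$ infinitely often.*

*Proof.* Part 1 is immediate. If part 2 failed, then $R_t=O(t^{1/3}(\log t)^{-5})$. This would give $r_t\sqrt{tR_t}=O((\log t)^{-15/2})$, contradicting the theorem. For part 3, (1) and the theorem give $R_t^{3/2}\ge c\sqrt t\,(\log t)^{-7}$ infinitely often. ∎

### C. Matching index policies

To attain these bounds, the windows belonging to different states must be spread evenly over time. We arrange this by adding a fixed offset to each count.

> **Algorithm 1: Index policy with offsets**
>
> **Input:** batch size $b$, exponent $\alpha\in(0,1/3]$, offsets $u_s\in[0,b/2]$.
>
> Put $\lambda=30$ and $f(t)=t^\alpha\log(t+1)$. At each grid round $t$, choose an arm maximizing
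> $$U(t,s,k)=\frac ks+\lambda\Big(\log\frac{f(t)}{s+u_s}\Big)_+,\qquad U(t,0,0)=\infty,$$
> and play it for $b$ rounds.

This index satisfies Assumption 2.2, because its bonus is nondecreasing in $t$ and vanishes for $s\ge f(t)$.

**Theorem 3.4.** *For every $b\ge1$ and $\alpha\in(0,1/3]$ there is a deterministic sequence of offsets such that, on every instance, Algorithm 1 satisfies*
$$R_n=(1+o(1))\,f(n)\sum_{a}\Delta_ae^{-\Delta_a/\lambda},\qquad r_t\le0.9\,\frac{R_t}{t}+O\Big(\frac{\log t}{\sqrt{t f(t)}}\Big).$$
*In particular, $R_n=O(n^\alpha\log n)$ and $r_t=O(t^{-(1+\alpha)/2}\log t)$. For $\alpha=1/3$ the policy improves steadily on every instance.*

Thus all three parts of Corollary 3.3 are tight up to logarithmic factors, the first for $0<\alpha\le1/3$.

In the rest of this section $s$ ranges over positive multiples of $b$, and constants may depend on $b$, $\alpha$ and the instance. Write $f=f(t)$, $L=\log t$, $\delta=2L/\sqrt t$, and
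$$Z_{a,s}=\lambda\log(s+u_s)-\hat\mu_{a,s}.$$
With count $s$ at round $v$, arm $a$ has index $\max\{\hat\mu_{a,s},\ \lambda\log f(v)-Z_{a,s}\}$. Since $|\hat\mu_{a,s+b}-\hat\mu_{a,s}|\le b/(s+b)$, all offsets and all rewards satisfy
$$Z_{a,s+b}-Z_{a,s}\ \ge\ \frac{14\,b}{s+b}. \tag{6}$$
We use the following property of the offsets, which is proved after the theorem.

**Lemma 3.5.** *The offsets can be chosen so that the following hold for every instance and every arm $a\ne1$.*

*(i) For all large $t$ and all integers $0\le\ell\le t/4$, $f/2\le Q\le2f$ and $|i|\le t$,*
$$\mathbb P\Big(\exists s\in[\tfrac f2,Q]:\ Z_{a,s}+\hat\mu_{1,t-1-\ell-s}-\lambda\log f\in\big[\tfrac it,\tfrac{i+1}t\big]\Big)\le\frac{2.02\,(Q+b)}{\lambda bt}+\frac{CL}{\sqrt{tf}} .$$

*(ii) As $t\to\infty$, $\ \sup_z\mathbb P\big(\exists s\in[f/2,2f]:\ |Z_{a,s}-z|\le2\delta\big)\to0$.*

*Proof of Theorem 3.4.* It suffices to treat large grid rounds $t$. Below, $v$ and $w$ also denote grid rounds.

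**Step 1 (Rough counts).** For all large $v$, every arm has $N_a(v)\ge f(v)/2$. Indeed, at most $K(f(v)+b)$ rounds before $v$ lie in batches whose arm was chosen with count below $f(v)$. So at some $w\in[v/2,v)$ the chosen arm has no bonus. All indices at $w$ are then at most 1. This gives $N_a(w)+b/2\ge e^{-1/\lambda}f(v/2)$, which implies the claim.

Let $G$ be the event that $|\hat\mu_{a,s}-\mu_a|\le L/\sqrt s$ for all $a$ and all $s\le t$. Then $\mathbb P(G^c)\le t^{-2}$. Work on $G$, and put $v_0=L^{3/\alpha}$.

For $v\in[v_0,t]$ all counts are at least $L^3/2$, so all empirical means are within $o(1)$ of the true means. A suboptimal arm chosen at such a round must have a positive bonus. Hence $N_a(t)\le f+b$ for $a\ne1$, and
$$A_v=a\ne1\ \Longrightarrow\ Z_{a,N_a(v)}\le\lambda\log f(v)-\hat\mu_{1,N_1(v)}\qquad(v_0\le v\le t). \tag{7}$$
For $v\in[t/2,t]$ it follows that $N_1(v)\ge t/4$. So arm 1 has no bonus, $|\hat\mu_{1,N_1(v)}-\mu_1|\le\delta$, and
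$$A_v=1\ \Longrightarrow\ Z_{a,N_a(v)}\ge\lambda\log f(v)-\hat\mu_{1,N_1(v)}\quad\text{for all }a\neq1. \tag{8}$$

**Step 2 (Counts up to one batch).** Put $z=\lambda\log f-\mu_1$. For $a\ne1$, let $n_a$ be the least $s\ge f/2$ with $Z_{a,s}\ge z-2\delta$. Call arm $a$ *due* if $n_a\le2f$ and $Z_{a,n_a}\le z+\delta$. Both definitions involve only the rewards of arm $a$. By Lemma 3.5(ii), each arm is due with probability $o(1)$.

On $G$ we have $Z_{a,s}=\lambda\log s-\mu_a+o(1)$ uniformly for $s\in[f/2,2f]$. Therefore
$$n_a=(1+o(1))\,\nu_a,\qquad\text{where }\ \nu_a=fe^{-\Delta_a/\lambda}\in(0.96f,\,f).$$

Let $w$ be the last grid round before $t$ at which arm 1 is chosen. Since $t-w=O(f)$, we have $\lambda\log f(w)\ge\lambda\log f-\delta$. By (8), $Z_{a,N_a(w)}\ge z-2\delta$. Since $Z_{a,n_a-b}<z-2\delta$, (6) gives $N_a(w)\ge n_a$.

Conversely, suppose $a\ne1$ is chosen at some $v\le t$ with count $s\ge n_a$. Then $v>v_0$, and (7) gives $Z_{a,s}\le z+\delta$. For $v\ge t/2$ this is direct. For $v<t/2$ it follows from $f(v)\le2^{-\alpha}f$ and $\hat\mu_{1,N_1(v)}=\mu_1+o(1)$. On the other hand, $Z_{a,n_a+b}>z+\delta$ by (6), because $f\delta\to0$. Hence $s=n_a$ and $a$ is due.

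We conclude that on $G$,
$$n_a\le N_a(w)\le N_a(t)\le n_a+b .$$
Moreover, at grid rounds in $(w,t]$ a suboptimal arm can be chosen only if it is due, and then only once. The formula for the regret follows, since $G^c$ contributes $o(1)$ to it.

**Step 3 (The probability of a play).** Suppose $G$ holds and $A_t=a\ne1$. Then $N_a(w)=N_a(t)=n_a$. Put
$$\ell=\sum_{c\ne1,a}n_c,\qquad n=t-1-\ell-n_a,\qquad Y=Z_{a,n_a}+\hat\mu_{1,n}-\lambda\log f .$$

If no other arm is due, then $w=t-b$, $N_1(t)=n$ and $N_1(w)=n-b$. Applying (7) at $t$ and (8) at $w$, and using $\lambda\alpha\le10$, we get
$$0\ \ge\ Y\ \ge\ -\lambda\log\frac{f(t)}{f(t-b)}-\frac bn\ \ge\ -\frac{12\,b}{t}.$$
If other arms are due, we still have $t-w\le Kb$, and both $N_1(w)$ and $N_1(t)$ are within $Kb$ of $n$. The same argument then gives $|Y|\le C/t$.

The number $\ell$ and the event that another arm is due are independent of the rewards of arms 1 and $a$. On $G$ we have $\ell\le t/4$ and $n_a\le Q:=\lceil1.01\nu_a\rceil$. Condition on the rewards of the other arms, cover the range of $Y$ by intervals of length $1/t$, and apply Lemma 3.5(i):
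$$\mathbb P(A_t=a)\le t^{-2}+(12b+o(1))\Big(\frac{2.02(Q+b)}{30\,bt}+\frac{CL}{\sqrt{tf}}\Big)\le0.85\,\frac{\nu_a}t+O\Big(\frac L{\sqrt{tf}}\Big).$$
Multiplying by $\Delta_a$ and summing over $a$ proves the bound on $r_t$.

For $\alpha=1/3$ the error term is $O(t^{-2/3}L^{1/2})$, whereas $R_t/t\asymp t^{-2/3}L$. So (1) holds. ∎

*Proof of Lemma 3.5.* Draw the $u_s$ independently and uniformly from $[0,b/2]$. Fix $\varepsilon>0$ and means $\mu_1,\mu_a\in[\varepsilon,1-\varepsilon]$.

For (i), fix $t,\ell,Q,i$. Let $g_s(u_s)$ be the probability, over the rewards only, of the event for a single $s$. The probability in (i) is at most $\sum_sg_s(u_s)$, which is a sum of independent variables.

We first bound its mean. For fixed rewards, the variable $Z_{a,s}+\hat\mu_{1,t-1-\ell-s}$ is a function of $u_s$ with density at most $2(s+b)/(\lambda b)$. Its second term changes by at most $2b/t$ between consecutive values of $s$. So by (6) these densities have disjoint supports, and
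$$\mathbb E\sum_sg_s(u_s)\le\frac{2(Q+b)}{\lambda bt}.$$

Next we bound each term. Put $n=t-1-\ell-s\ge t/2$. Outside an event of probability $2e^{-t/(64f^2)}$, we have $|\hat\mu_{1,n}-\mu_1|\le1/(8f)$. The event for $s$ then confines $\hat\mu_{a,s}$ to an interval of length $1/(4f)+1/t<1/s$. It thus fixes $S_{a,s}$, and in turn it fixes $S_{1,n}$, since $n<t$. By (F1) and independence, $g_s\le C_\varepsilon/\sqrt{tf}$.

By (F2) with $x=20L$, the bound in (i) fails with probability at most $t^{-20}$ over the offsets. Take a union bound over $\ell,Q,i$ and over $(\mu_1,\mu_a)$ in a grid of mesh $t^{-4}$. The total failure probability is $O(t^{-9})$, which is summable in $t$.

The event in (i) involves at most $2t$ rewards, and its definition does not involve the means. Its probability therefore changes by at most $2t^{-3}$ when the means are moved to the grid. By Borel–Cantelli, almost every offset sequence satisfies (i) for all means in $[\varepsilon,1-\varepsilon]$.

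For (ii), repeat the argument with the events $Z_{a,s}\in[i\delta,(i+1)\delta]$, $|i|\le t$. These intervals cover the range of $Z_{a,s}$. The mean of the sum is now $O(f\delta)$. Each term is $O(f^{-1/2})$, because $\delta<1/s$. The resulting bound is $O(f\delta+L/\sqrt f)=o(1)$, and five such intervals cover any interval of length $4\delta$.

Finally, intersect the resulting sets of offsets over $\varepsilon=1/3,1/4,\dots$, and fix one sequence in the intersection. ∎

## IV. Supplementary discussions

### A. Policies covered by Assumption 2.2

The assumption holds for UCB and anytime MOSS by inspection, and for KL-UCB [15] by Pinsker's inequality. It holds for LinUCB on the standard basis with a deterministic nondecreasing confidence radius of order $O(\log t)$.

It also covers the index $k/s+\sqrt{\varphi(t)/s}$ for every nondecreasing $0\le\varphi(t)\le t$. To see this, subtract $\sqrt{\varphi(t)/t}$ from all indices, which leaves the policy unchanged. The new bonus is $\sqrt{\varphi(t)}\,(s^{-1/2}-t^{-1/2})$. It is nondecreasing in $t$, and it is $O(t^{-1/2})$ for $s\ge t-\sqrt t$.

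### B. Beyond index policies

An unrestricted deterministic policy can extract random bits from its rewards, so it is natural to impose some structure. With two arms, very little is needed. Call a deterministic policy *monotone* if its choice depends only on the states of the arms, and increasing the number of successes of the chosen arm, with everything else fixed, leaves the choice unchanged.

**Theorem 4.1.** *Let $K=2$, $b\ge1$ and $0<\alpha<1/3$. Let $\pi$ be monotone, and suppose $\pi^b$ has $R_n=O(n^\alpha)$ on every instance. Then, on almost every instance and for every $\varepsilon>0$,*
$$r_t\ge t^{-1/2-3\alpha/2-\varepsilon}\quad\text{infinitely often.}$$
*In particular, steady improvement on a set of instances of positive measure requires $\alpha\ge1/5$.*

*Proof.* By monotonicity, for each grid round $t$ and state $x$ of arm 2 there is a threshold $\theta(t,x)\in[0,1]$ with the following property. The empirical mean of arm 1 is at most $\theta(t,x)$ if arm 2 is chosen, and at least $\theta(t,x)$ otherwise.

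Fix $\mu_2$ and a rational $\beta\in(\alpha,1/3)$. Let $T=2^j$ and $\delta=j/\sqrt T$. Divide time into blocks of length $\lfloor T^{1-\beta}/5\rfloor$. Let $\theta^-(t,x)$ be the maximum of $\theta(w,x)$ over grid rounds $w<t$ in the block of $t$ or the preceding block.

Let $\mathcal X$ consist of the $O(jT^{3\beta/2})$ states with $s\le(2T)^\beta$ and $|k-s\mu_2|\le jT^{\beta/2}$. Let $B_j(y)$ be the set of grid rounds $t\in[T,2T)$ such that
$$\theta^-(t,x)-\delta\le y\le\theta(t,x)+\delta\quad\text{for some }x\in\mathcal X .$$
Within one block, the numbers $(\theta(t,x)-\theta^-(t,x))_+$ are increments of a running maximum, so they sum to at most 1. Hence
$$\int_0^1|B_j(y)|\,dy\le|\mathcal X|\,(CT^\beta+2\delta T)\le Cj^2T^{1/2+3\beta/2}.$$
For almost every $\mu_1$ it follows that $|B_j(\mu_1)|\le j^4T^{1/2+3\beta/2}$ for all large $j$.

By Markov's inequality and Borel–Cantelli along powers of two, almost surely $N_2(t)\le t^\beta$ for large $t$. Together with Lemma 2.3, this shows that infinitely many gaps between plays of arm 2 are longer than all earlier gaps. Such a gap ending at a large $t\in[T,2T)$ has length at least
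$$t/(N_2(t)+1)\ge T^{1-\beta}/2 .$$
It therefore contains all the rounds $w$ in the definition of $\theta^-(t,x)$.

By Hoeffding's inequality and Borel–Cantelli, almost surely for large $j$ the state of arm 2 during this gap lies in $\mathcal X$. Likewise, the empirical mean of arm 1 is within $\delta$ of $\mu_1$ at $t$ and at those rounds $w$. Thus $t\in B_j(\mu_1)$.

So almost surely arm 2 is played in $B_j(\mu_1)$ for infinitely many $j$, and
$$\sum_j\sum_{t\in B_j(\mu_1)}\mathbb P(A_t=2)=\infty .$$
For $\beta$ close to $\alpha$, this is incompatible with $r_t<t^{-1/2-3\alpha/2-\varepsilon}$ for all large $t$. Finally, steady improvement gives $r_t=O(t^{\alpha-1})$ by (1), and so $1-\alpha\le1/2+3\alpha/2$. ∎

### C. Consequences for batch learning

UCB has logarithmic regret [2]. By Theorem 3.1, its average regret therefore increases infinitely often on every two-armed instance, and its error probability has no envelope of order $(\log t)/t$. By Corollary 3.3, both conclusions hold on almost every instance for every regular index policy with logarithmic regret. At long horizons, then, the assumptions of [1] exclude these policies. This does not decide whether the regret comparisons of [1] hold for them.

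Randomization removes the obstruction. For $1/2$-Tsallis-INF with learning rate $c/\sqrt t$, $0<c<1$, and a unique best arm, $r_t=\Theta(1/t)$ [3]. Hence $R_t=\Theta(\log t)$ and (1) holds. For online policies the comparison is as follows, where $\tilde\Theta$ hides logarithmic factors and the lower bounds hold infinitely often.

| | Regular index policies | Tsallis-INF [3] |
|---|---|---|
| Best rate of $r_t$ | $\tilde\Theta(t^{-2/3})$ | $\Theta(1/t)$ |
| Regret with steady improvement | $\tilde\Theta(n^{1/3})$ | $\Theta(\log n)$ |

## V. Conclusion

A regular index policy on a Bernoulli bandit explores at times that are largely fixed by the instance. This forces the trade-off $r_t^2R_t\gtrsim1/t$ infinitely often, which is tight up to logarithms for regret exponents up to $1/3$. Steady improvement becomes possible at exactly that exponent. For two-armed UCB, batching multiplies the order of the per-round peaks by the batch size.

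We do not know whether the exponent $1/5$ of Theorem 4.1 is optimal in the larger class of monotone policies. Our lower bounds count states, so they rely on discrete rewards and make no claim about rewards with a density.
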